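# A SHORT PROOF OF THE DUALITY BETWEEN FIRST ORDER REMAINDERS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. En un point où une fonction convexe fermée est sous-différentiable, un seul théorème élémentaire de comparaison fournit les résultats de dualité d'Azé sur le reste du premier ordre, avec les mêmes rayons. Trois précisions, portant sur les modules, sur un rayon et sur la complétude, sont justifiées par des exemples.

ABSTRACT. At a point where a closed convex function on a normed space is subdifferentiable, Azé's duality results for upper and lower bounds on the first order remainder are derived, with the same radii, from one elementary comparison theorem. No regularization is used, and the subdifferential may be unbounded. Three provisos are made explicit, and examples show that they cannot be dropped. They are starshaped moduli in some local estimates, a large enough ball in firm subdifferentiability, and completeness or existence of nearby subgradients in one implication.

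## 1. Introduction

Lemaréchal and Sagastizábal [11] showed, in finite dimensions, how bounds on the first order remainder of a convex function pass to its conjugate. Azé [4] extended this to normed spaces. For a closed convex function $f$ with $\partial f(x_0)\ne\emptyset$, his main result has two halves, each with explicit moduli and radii.

**(A)** When $\partial f(x_0)$ is bounded, conical differentiability of $f$ at $x_0$ corresponds to firm subdifferentiability of $f^*$, and to Hausdorff upper semicontinuity of $\partial f$ at $x_0$.

**(B)** Uniform firm subdifferentiability of $f$ at $x_0$ corresponds to firm differentiability of $f^*$ on $\partial f(x_0)$.

The proof in [4] imports two conjugation formulas and a global duality theorem from [5]. It then localizes them in four separate arguments, using the Lipschitz regularization of [10], its subdifferential calculus, and a stability theorem for perturbed minimizers.

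Here all of this is replaced by Theorem 2.3. The remainders of $f$ and $f^*$ are conjugate for a coupling in which the norm and the distance to $\partial f(x_0)$ play the same role. Thus the estimates behind (A) and (B) are one statement read in two directions, and localization reduces to concavity on a segment. The only outside facts required are $f^{**}=f$ and the separation of a ball from a convex set. The Brøndsted–Rockafellar theorem enters once, for a case that the argument of [4] does not cover.

Read literally, some statements of [4] need a proviso, as Example 1 shows.

- The local lower bounds involving the full conjugate of a modulus need a condition on that modulus. The proofs in [4] use convexity, and we use the weaker starshapedness.
- In (A), firm subdifferentiability must hold with slope $x_0$, on a ball larger than one containing $\partial f(x_0)$. This is the hypothesis of [4, Theorem 3.5].
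- To derive conical differentiability from upper semicontinuity, [4] uses subgradients at points near $x_0$. We assume either that they exist or that the spaces are complete.

Several ingredients are classical. The duality between smoothness and growth goes back to [2, 3]. For global results with a set of minimizers, see [5, 8, 14] and [15, Section 3.10]. For upper semicontinuity of $\partial f$, see [9]. Deriving growth from subgradient estimates by a variational principle is also standard [1, 8, 15]. Conjugation for a general coupling is due to Moreau [13], and the first formula in (2) below is minimum norm duality [12]. Our contribution is the single symmetric argument for the local estimates. The detailed comparison is with [4], the only proof of those estimates in this generality known to us.

Section 2 contains the comparison theorem. Sections 3 and 4 deduce (A) and (B).

## 2. Notations and a comparison theorem

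Let $X$ and $Y$ be real normed spaces, one of which is the dual of the other. Their roles can therefore be exchanged. Closed balls are written $B(y,s)$, and $B_Y=B(0,1)$. The class $\Gamma_0(X)$ consists of the proper functions that are suprema of functions $\langle\cdot,y\rangle+\text{const}$ with $y\in Y$. Conjugates and subdifferentials refer to this pairing, so $f^{**}=f$ on $\Gamma_0(X)$. We write $\sigma_S$ for the support function of $S$, and $e(C,S)=\sup_{y\in C}d(y,S)$, with $e(\emptyset,S)=0$.

As in [4], $N$ is the class of nondecreasing $\alpha:\mathbb R_+\to[0,+\infty]$ with $\alpha(0)=0$, and
$$\Phi=\{\alpha\in N:\alpha(t)>0\text{ for }t>0\},\qquad \Psi=\{\alpha\in N:\lim_{t\downarrow0}\alpha(t)/t=0\}.$$
We call $\alpha\in N$ *starshaped* if $\alpha(t)/t$ is nondecreasing, which holds when $\alpha$ is convex. For $0<\rho\le+\infty$ put
$$\alpha^*_\rho(s)=\sup\{st-\alpha(t):t\in\mathbb R_+,\ t\le\rho\},\qquad \alpha^*=\alpha^*_\infty .$$
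Then $\alpha^*_\rho$ is a convex element of $N$, and $\alpha^*_\rho\le\alpha^*$. When $\rho=+\infty$, the quotient $\alpha(\rho)/\rho$ is read as $+\infty$.

The first lemma is a truncated form of a well-known fact (compare [2]).

**Lemma 2.1.** *Let $\alpha\in N$ and $0<\rho\le+\infty$.*

a) *If $\alpha\in\Psi$, then $\alpha^*_\rho\in\Phi$.*

b) *If $\alpha\in\Phi$ and $\rho<+\infty$, then $\alpha^*_\rho\in\Psi$.*

c) *If $\alpha$ is starshaped, then $\alpha^*_\rho(s)=\alpha^*(s)$ for $s\le\alpha(\rho)/\rho$.*

*Proof.* a) For $s>0$ one has $st-\alpha(t)>0$ for small $t>0$.

b) Let $\eta>0$ and $s\le\alpha(\eta)/\rho$. Then $st-\alpha(t)$ is at most $s\eta$ for $t\le\eta$, and at most $0$ for $\eta<t\le\rho$. Hence $\alpha^*_\rho(s)\le s\eta$.

c) For $t>\rho$ one has $st-\alpha(t)\le t\,(s-\alpha(\rho)/\rho)\le0$. $\square$

**Standing assumptions.** From now on, $f\in\Gamma_0(X)$, $x_0\in X$, and $S=\partial f(x_0)$ is nonempty.

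Put $d(y)=d(y,S)$, and let $D$ be the convex cone $\{u\in X:\sigma_S(u)<+\infty\}$. The two remainders are
$$r(u)=f(x_0+u)-f(x_0)-\sigma_S(u)\quad(u\in D),$$
$$g(y)=f^*(y)+f(x_0)-\langle x_0,y\rangle\quad(y\in Y).$$
Both take values in $[0,+\infty]$, and $r(0)=0$. The set $S$ equals $\{g=0\}$, and is convex and $\sigma(Y,X)$-closed. For every $y_0\in S$,
$$g(y)=f^*(y)-f^*(y_0)-\langle x_0,y-y_0\rangle .$$
For $u\notin D$, both $\sigma_S(u)$ and $f(x_0+u)$ are $+\infty$, so every inequality between $f(x_0+u)$ and $f(x_0)+\sigma_S(u)+\alpha(\|u\|)$ considered here holds trivially. Accordingly, $u$ ranges over $D$ in all statements about $r$.

**Definition 1.** In this notation, the five notions of [4] read as follows, where $y_0\in S$.

- $f$ is *conically differentiable* at $x_0$ if $r\le\beta(\|\cdot\|)$ for some $\beta\in\Psi$.
- $f$ is *uniformly firmly subdifferentiable* at $x_0$ if $r\ge\alpha(\|\cdot\|)$ near $0$ for some $\alpha\in\Phi$.
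- $f^*-\langle x_0,\cdot\rangle$ is *metrically well-set* if $g\ge\alpha(d)$ on $Y$ for some $\alpha\in\Phi$.
- $f^*$ is *firmly subdifferentiable* at $y_0$, with slope $x_0$ and radius $\delta$, if $g\ge\alpha(d)$ on $B(y_0,\delta)$ for some $\alpha\in\Phi$.
- $f^*$ is *firmly differentiable* at $y_0$ if $g\le\beta(d)$ on $Y$ for some $\beta\in\Psi$.

In the last item, [4] allows any slope $x_1\in\partial f^*(y_0)$, with $\partial f(x_1)$ in place of $S$. This is no more general. Indeed $y_0\in\partial f(x_1)$ and $x_0\in\partial f^*(y_0)$, so the inequality gives $\langle x_0-x_1,y-y_0\rangle\le\beta(\|y-y_0\|)$ for all $y$, whence $x_1=x_0$.

An upper bound by $\beta\in\Psi$ that holds only for arguments less than some $\eta>0$ becomes global on redefining $\beta=+\infty$ on $[\eta,+\infty)$. We use this without further comment.

Now introduce the coupling
$$c(u,y)=\langle u,y\rangle-\sigma_S(u)=\inf_{z\in S}\langle u,y-z\rangle\qquad(u\in D,\ y\in Y).$$

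**Lemma 2.2.** *For $u\in D$, $y\in Y$ and $t\in\mathbb R_+$,*
$$g(y)=\sup_{v\in D}\,[c(v,y)-r(v)],\qquad r(u)=\sup_{w\in Y}\,[c(u,w)-g(w)],\tag{1}$$
$$\sup_{v\in D,\ \|v\|\le t}c(v,y)=t\,d(y),\qquad \sup_{d(w)\le t}c(u,w)=t\,\|u\|.\tag{2}$$

*Proof.* After substitution, the formulas (1) are the definition of $f^*$ and the equality $f=f^{**}$.

Clearly $c(u,y)\le\|u\|\,d(y)$, which gives both inequalities $\le$ in (2). Letting $w$ run over $S+tB_Y$ gives the second equality.

For the first, $v=0$ settles the case $d(y)=0$. If $0<s<d(y)$, the ball $B(y,s)$ misses $S$. It has interior points, and it is weak\* compact when $Y=X^*$. So, whichever space is the dual, some unit vector $v\in X$ separates it from $S$:
$$\sigma_S(v)\le\langle v,y\rangle-s.$$
Thus $v\in D$ and $c(tv,y)\ge ts$. Let $s\uparrow d(y)$. $\square$

**Theorem 2.3.** *Let $(U,F,p)$ and $(V,G,q)$ be the triples $(D,r,\|\cdot\|)$ and $(Y,g,d)$, in either order. Let $\alpha\in N$ and $0<\rho\le+\infty$.*

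a) *If $F\le\alpha(p)$ on $\{p\le\rho\}$, then $G\ge\alpha^*_\rho(q)$ on $V$.*

b) *If $F\ge\alpha(p)$ on $\{p\le\rho\}$, then $G\le\alpha^*_\rho(q)$ on $\{q<\alpha(\rho)/\rho\}$.*

*Proof.* Fix $b\in V$ and put $s=q(b)$. For $a\in U$, let $\ell(a)$ be the coupling of $a$ and $b$, and let $h=\ell-F$. The function $h$ is concave on the convex set $U$, being an affine function minus $f(x_0+\cdot)$ or minus $f^*$. By Lemma 2.2,
$$G(b)=\sup_U h,\qquad \sup_{p\le t}\ell=st\quad(t\in\mathbb R_+).\tag{3}$$

a) For each finite $t\le\rho$, one has $h\ge\ell-\alpha(t)$ on $\{p\le t\}$. Hence $G(b)\ge st-\alpha(t)$.

b) Let $s<\alpha(\rho)/\rho$. On $\{p\le\rho\}$ we have
$$h\le sp-\alpha(p)\le\alpha^*_\rho(s).$$
Now suppose $p(a)>\rho$, so that $\rho$ is finite, and put $m=s\rho-\alpha(\rho)\in[-\infty,0)$. Since $F=0$ on $\{p=0\}$, formula (3) with $t=0$ provides $a_0$ with $p(a_0)=0$ and $h(a_0)>m$. By continuity of $p$, the segment $[a_0,a]$ contains a point $a_1$ with $p(a_1)=\rho$. Then
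$$\min\{h(a_0),h(a)\}\le h(a_1)\le m,$$
so $h(a)\le m<0\le\alpha^*_\rho(s)$. Therefore $G(b)=\sup_U h\le\alpha^*_\rho(s)$. $\square$

## 3. Upper bounds on the remainder

This section proves (A), beginning with its quantitative form.

**Theorem 3.1.** *Let $\alpha,\beta\in N$ and $0<\rho\le+\infty$.*

a) *If $r(u)\le\beta(\|u\|)$ for $\|u\|\le\rho$, then $g\ge\beta^*_\rho(d)$ on $Y$. If in addition $\beta$ is starshaped, then $g(y)\ge\beta^*(d(y))$ for $d(y)\le\beta(\rho)/\rho$.*

b) *If $g(y)\ge\alpha(d(y))$ for $d(y)\le\rho$, then*
$$r(u)\le\alpha^*_\rho(\|u\|)\le\alpha^*(\|u\|)\quad\text{for }\|u\|<\alpha(\rho)/\rho .$$

*Proof.* Part a) is Theorem 2.3 a) with $F=r$, followed by Lemma 2.1 c). Part b) is Theorem 2.3 b) with $F=g$. $\square$

The choice $\rho=+\infty$ gives the global assertions of [4, Theorems 3.4 and 3.5], with no condition of starshapedness. Since $d(y)\le\|y-y_0\|$ for $y_0\in S$, part a) also gives the local assertion of [4, Theorem 3.4]. Finally,
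$$S\subset B(y_0,R),\ \ \delta>R\quad\Longrightarrow\quad\{d\le\delta-R\}\subset B(y_0,\delta).\tag{4}$$
So b) with $\rho=\delta-R$ gives the local assertion of [4, Theorem 3.5], with its radius $\alpha(\delta-R)/(\delta-R)$.

We turn to the subdifferential. If $y\in\partial f(x_0+u)$, then $u\in D$, and Fenchel's equality reads
$$r(u)+g(y)=c(u,y)\le\|u\|\,d(y).\tag{5}$$

**Proposition 3.2.** *Let $\beta\in N$ and $0<\rho\le+\infty$, and suppose $r(u)\le\beta(\|u\|)$ for $\|u\|\le\rho$. Then for every $\varepsilon>0$,*
$$\partial f(x)\subset S+\varepsilon B_Y\quad\text{whenever }\|x-x_0\|<\beta^*_\rho(\varepsilon)/\varepsilon .$$
*If $\beta$ is starshaped and $\varepsilon\le\beta(\rho)/\rho$, this radius equals $\beta^*(\varepsilon)/\varepsilon$.*

*Proof.* For $y\in\partial f(x)$, Theorem 3.1 a) and (5) give $\beta^*_\rho(d(y))\le\|x-x_0\|\,d(y)$. Since $\beta^*_\rho$ is starshaped, $d(y)\ge\varepsilon$ would imply $\beta^*_\rho(\varepsilon)/\varepsilon\le\|x-x_0\|$. The last sentence is Lemma 2.1 c). $\square$

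The second case of the converse uses the Brøndsted–Rockafellar theorem [7]:

*Let $k$ be a proper lower semicontinuous convex function on a Banach space, and let $\varepsilon,\lambda>0$. If $k(z)+k^*(z^*)-\langle z,z^*\rangle\le\varepsilon$, there are $w$ and $w^*\in\partial k(w)$ with $\|w-z\|\le\lambda$ and $\|w^*-z^*\|\le\varepsilon/\lambda$.*

**Proposition 3.3.** *Let $\gamma\in N$ satisfy $e(\partial f(x),S)\le\gamma(\|x-x_0\|)$ for all $x$. Then*
$$r(u)\le\|u\|\,\gamma(\|u\|)$$
*whenever $\partial f(x_0+u)\neq\emptyset$. If $X$ and $Y$ are complete, this holds for every $u\in D$.*

*Proof.* The first assertion is immediate from (5).

For the second, let $t=\|u\|>0$ and let $g(y)<+\infty$. There are $x'$ and $y'\in\partial f(x')$ with
$$\|x'-x_0\|\le t,\qquad \|y'-y\|\le g(y)/t .$$
Indeed, if $g(y)=0$, take $(x_0,y)$. Otherwise apply the quoted theorem with $\varepsilon=g(y)$, to $f$ with $\lambda=t$ if $Y=X^*$, and to $f^*$ with $\lambda=\varepsilon/t$ if $X=Y^*$. It follows that $d(y)\le\gamma(t)+g(y)/t$, so
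$$c(u,y)-g(y)\le t\,d(y)-g(y)\le t\gamma(t).$$
Take the supremum over $y$ and use (1). $\square$

These two results give [4, Propositions 3.1 and 3.3], under the provisos of Section 1 and without boundedness of $S$.

**Theorem 3.4.** *The following are equivalent.*

(i) *$f$ is conically differentiable at $x_0$.*

(ii) *$f^*-\langle x_0,\cdot\rangle$ is metrically well-set.*

(iii) *$g\ge\alpha(d)$ on $\{d\le\rho\}$ for some $\alpha\in\Phi$ and some finite $\rho>0$.*

*If $y_0\in S\subset B(y_0,R)$ and $\delta>R$, they are also equivalent to*

(iv) *$f^*$ is firmly subdifferentiable at $y_0$ with slope $x_0$ and radius $\delta$.*

*Conditions* (i)–(iii) *always imply*

(v) *$\partial f$ is Hausdorff upper semicontinuous at $x_0$, that is, $e(\partial f(x),S)\to0$ as $x\to x_0$.*

*Conversely,* (v) *implies* (i) *if $\partial f$ has nonempty values near $x_0$, or if $X$ and $Y$ are complete.*

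*Proof.* Theorem 3.1 a) and Lemma 2.1 a) give (i)$\Rightarrow$(ii). Theorem 3.1 b) and Lemma 2.1 b) give (iii)$\Rightarrow$(i). Condition (ii) trivially implies (iii) and (iv), and (iv)$\Rightarrow$(iii) follows from (4).

Proposition 3.2 and Lemma 2.1 a) give (i)$\Rightarrow$(v). For the converse, apply Proposition 3.3 with
$$\gamma(t)=\sup\{e(\partial f(x),S):\|x-x_0\|\le t\},$$
which tends to $0$ with $t$. $\square$

When $Y=X^*$ and $S$ is bounded, as in [4], condition (i) makes $f$ bounded above near $x_0$, hence continuous and subdifferentiable there. In that setting, the proviso on (v)$\Rightarrow$(i) therefore excludes only cases where the implication is false.

**Example 1.** None of the three provisos can be deleted. In each case $x_0=0$, and $e_n$ denotes the $n$th unit sequence.

a) *The modulus.* On $\mathbb R$, take $f(x)=x^2$, $\beta(t)=\min\{t^2,1\}$ and $\rho=1$. Both $r(u)=u^2$ and $g(y)=y^2/4$ are at most $\beta(|\cdot|)$ on $[-1,1]$. Yet $\beta^*(s)=+\infty$ for all $s>0$, so $\beta^*(|\cdot|)$ bounds neither remainder from below near $0$.

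b) *The radius.* Take $X=\ell^1$, $Y=\ell^\infty$ and
$$g(y)=\sup_{n\ge1}\frac{\max\{|y_n|-1,0\}}{n},\qquad f=g^*.$$
Then $S=B_Y$, so (iv) holds trivially for $y_0=0$ and $\delta=R=1$. However, $d(2e_n)=1$ and $g(2e_n)=1/n$, so (ii) fails.

c) *Completeness.* We use a convex set without support points, a known phenomenon in incomplete spaces (see [6]). Let $X$ be the space of finitely supported sequences with the $\ell^2$ norm, and let $Y=\ell^2$. Let $f$ be the indicator function of the closed convex set
$$C=\Big\{x\in X:\sum_{n\ge1}\Big(nx_n-\frac1{2n}\Big)^2\le1\Big\}.$$
At $x=0$ the sum is $\pi^2/24<1$.

Let $y\in\partial f(x)$, with $x_n=0$ for $n\ge n_0$. For each $m\ge n_0$, the multiplier rule in the first $m$ coordinates gives $\lambda\ge0$ with $y_n=\lambda(2n^2x_n-1)$ for $n\le m$. Here $\lambda=-y_{n_0}$ does not depend on $m$. Thus $y_n=-\lambda$ for all $n\ge n_0$, and $y\in\ell^2$ forces $\lambda=0$ and $y=0$.

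Hence $S=\{0\}$ and (v) holds. But the points $2e_n/n$ lie outside $C$ and tend to $0$, so (i) fails.

## 4. Lower bounds on the remainder

The two remaining cases of Theorem 2.3 prove (B).

**Theorem 4.1.** *Let $\alpha,\beta\in N$ and $0<\rho\le+\infty$.*

a) *If $r(u)\ge\alpha(\|u\|)$ for $\|u\|\le\rho$, then*
$$g(y)\le\alpha^*_\rho(d(y))\le\alpha^*(d(y))\quad\text{for }d(y)<\alpha(\rho)/\rho .$$

b) *If $g(y)\le\beta(d(y))$ for $d(y)\le\rho$, then $r\ge\beta^*_\rho(\|\cdot\|)$ on $D$. If in addition $\beta$ is starshaped, then $r(u)\ge\beta^*(\|u\|)$ for $\|u\|\le\beta(\rho)/\rho$.*

*Proof.* Part a) is Theorem 2.3 b) with $F=r$. Part b) is Theorem 2.3 a) with $F=g$, followed by Lemma 2.1 c). $\square$

Exchange $X$ and $Y$ to match the notation of [4]. Then a), with $f=\psi$ and $\rho=\varepsilon$, is the estimate of [4, Theorem 4.2]. Part b), with $f=\varphi^*$ and $\rho=\delta$, is that of [4, Theorem 4.3].

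**Theorem 4.2.** *The following are equivalent.*

(i) *$f$ is uniformly firmly subdifferentiable at $x_0$.*

(ii) *$f^*$ is firmly differentiable at every point of $\partial f(x_0)$.*

(iii) *$f^*$ is firmly differentiable at some point of $\partial f(x_0)$.*

*Proof.* Both (ii) and (iii) say that $g\le\beta(d)$ for some $\beta\in\Psi$. This follows from (i) by Theorem 4.1 a), with $\rho$ finite, and Lemma 2.1 b). It implies (i) by Theorem 4.1 b) and Lemma 2.1 a). $\square$

## Résumé substantiel en français

Soient $f\in\Gamma_0(X)$ et $S=\partial f(x_0)\neq\emptyset$. Les restes du premier ordre de $f$ et de $f^*$ sont conjugués pour le couplage $\langle u,y\rangle-\sigma_S(u)$, vis-à-vis duquel la norme et la distance à $S$ jouent des rôles symétriques. Une majoration locale de l'un des restes donne donc une minoration de l'autre. Inversement, une minoration locale donne une majoration locale, par concavité sur un segment.

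Les deux dualités de [4] en découlent, avec les mêmes rayons. Dans les minorations locales, le conjugué tronqué du module peut être remplacé par son conjugué usuel lorsque ce module est étoilé. La sous-différentiabilité ferme s'entend avec la pente $x_0$, sur une boule $B(y_0,\delta)$ telle que $S\subset B(y_0,R)$ et $R<\delta$. Enfin, la semi-continuité supérieure de $\partial f$ au sens de Hausdorff caractérise la différentiabilité conique si les espaces sont complets ou si $f$ est sous-différentiable au voisinage de $x_0$.

## REFERENCES

1. F. J. Aragón Artacho and M. H. Geoffroy, *Metric subregularity of the convex subdifferential in Banach spaces*, arXiv:1303.3654.
2. E. Asplund, *Fréchet differentiability of convex functions*, Acta Math. **121** (1968), 31–47.
3. E. Asplund and R. T. Rockafellar, *Gradients of convex functions*, Trans. Amer. Math. Soc. **139** (1969), 443–467.
4. D. Azé, *On the remainder of the first order development of convex functions*, Ann. Sci. Math. Québec **23** (1999).
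5. D. Azé and A. Rahmouni, *Intrinsic bounds for Kuhn-Tucker points of perturbed convex programs*, Lecture Notes in Econom. and Math. Systems, vol. 429, Springer-Verlag, Berlin, 1995, pp. 17–35.
6. J. M. Borwein and D. W. Tingley, *On supportless convex sets*, Proc. Amer. Math. Soc. **94** (1985), 471–476.
7. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.
8. O. Cornejo, A. Jourani and C. Zălinescu, *Conditioning and upper-Lipschitz inverse subdifferentials in nonsmooth optimization problems*, J. Optim. Theory Appl. **95** (1997), 127–148.
9. D. A. Gregory, *Upper semicontinuity of subdifferential mappings*, Canad. Math. Bull. **23** (1980), 11–19.
10. J.-B. Hiriart-Urruty, *Lipschitz $r$-continuity of the approximate subdifferential of a convex function*, Math. Scand. **47** (1980), 123–134.
11. C. Lemaréchal and C. Sagastizábal, *More than first order developments of convex functions: primal-dual relations*, J. Convex Anal. **3** (1996), 255–268.
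12. D. G. Luenberger, *Optimization by vector space methods*, Wiley, New York, 1969.
13. J.-J. Moreau, *Inf-convolution, sous-additivité, convexité des fonctions numériques*, J. Math. Pures Appl. **49** (1970), 109–154.
14. J.-P. Penot, *Conditioning convex and nonconvex problems*, J. Optim. Theory Appl. **90** (1996), 535–554.
15. C. Zălinescu, *Convex analysis in general vector spaces*, World Scientific, River Edge, NJ, 2002.
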